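\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Cz}{\mathrm{C}^0}
\newcommand{\Lp}{\mathrm{L}^p}

\title{Structural Controllability of Linear Ensemble Systems:\\ A Short Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of X.~Chen states that a sparsity pattern admits a uniformly controllable linear ensemble system over a compact interval if and only if every state-node can be reached from a control-node and the state-nodes can be covered by disjoint cycles. We give a short, self-contained proof, valid over any infinite compact subset of the real line. We assign explicit integer weights to the edges, count the poles of one transfer function, and apply the Weierstrass approximation theorem. Lin's structural controllability theorem, genericity, and complex approximation theory, on which the original proof depends, are not needed. Chen's description of the minimal patterns and his $\Lp$ version of the theorem over an interval are recovered as well.
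\end{abstract}

\section{Introduction}\label{sec:intro}
This paper gives an elementary proof of the structural controllability theorem for linear ensemble systems. We first recall the problem, and then explain what the existing proof requires and how ours differs.

Let $\Sigma$ be an infinite compact subset of $\R$, such as $[0,1]$. A pair of continuous functions $A:\Sigma\to\R^{n\times n}$ and $B:\Sigma\to\R^{n\times m}$ defines the ensemble system
\begin{equation}\label{eq:system}
\frac{\partial}{\partial t}x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t),\qquad \sigma\in\Sigma .
\end{equation}
The input $u$ does not depend on $\sigma$, so one signal must steer all members of the ensemble. A sparsity pattern forces some entries of $A$ and $B$ to vanish. One asks whether the other entries can be chosen so that~\eqref{eq:system} is controllable. The answer tells us which small networks can be controlled in large populations by broadcasting.

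For a single linear system, this question goes back to Lin~\cite{lin}. For ensembles, it was posed and answered by Chen~\cite{chen}: the digraph of the pattern must be accessible from the control-nodes, and its state-nodes must be covered by disjoint cycles. Variants have since been studied for averaged controllability~\cite{gc,cg,ncg} and for switched ensembles~\cite{yin}. To our knowledge, the proof in~\cite{chen} is the only one available for the original theorem.

Most of that proof concerns sufficiency. It classifies the minimal patterns, reduces the problem to a single input, and derives a block triangular form. It then obtains a controllable constant pair by perturbation, using Lin's theorem and the genericity of controllability. Finally, it verifies the hypotheses of a criterion of Helmke and Sch\"onlein~\cite{hs}, which rests on Mergelyan's theorem on polynomial approximation in the complex plane.

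Our contribution is to replace this chain of results with two observations. Give the edges of the $i$th covering cycle the weight $3^i$, and give one suitable edge entering each cycle the weight $1$. This defines a constant pair $(A_0,B_0)$. Let $b$ be the sum of the columns of $B_0$.
\begin{enumerate}
\item Each entry of $(zI-A_0)^{-1}b$ is a monomial divided by a polynomial, so no nonzero pole can cancel. We find $n$ distinct poles. This one count gives the spectrum of $A_0$, its diagonalizability, and the controllability of $(A_0,b)$.
\item The matrix $A_0^{n!}$ has positive real eigenvalues. For this reason, approximation on the real line suffices to show that the ensemble $(\sigma A_0,B_0)$, $\sigma\in[1,2]$, is controllable.
\end{enumerate}
Beyond basic linear algebra and analysis, the Weierstrass theorem is the only result used without proof.

Several ingredients are borrowed. The characterizations proved here are Chen's, stated in~\cite{chen} for intervals and their finite unions. We also keep three ideas from his construction: linking the cycles by single edges (as in Lin's cacti), giving them different spectral radii, and multiplying a constant matrix by a scalar function. Our proof of necessity follows his, with the facts he quotes proved directly. The role of pole-zero cancellation in series connections is classical~\cite{gilbert}. Li and Qi~\cite{lq} apply the Weierstrass theorem to ensembles $(\sigma A_0,B_0)$ with real spectrum, and treat a single $3$-cycle by grouping powers modulo~$3$. Dirr and Sch\"onlein~\cite{ds} reduce to scalar approximation when only the constant term of the characteristic polynomial depends on $\sigma$. For intervals, the conclusion of our second observation also follows from the first and a result of Sch\"onlein and Helmke~\cite[Theorem~6]{sh}, which they derive from the Mergelyan-based criterion.

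Section~\ref{sec:prelim} fixes terminology and proves the standard controllability test. Section~\ref{sec:results} states the theorems, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} concludes. The Appendix treats $\Lp$-controllability.

\section{Preliminaries}\label{sec:prelim}
This section collects the notions needed from graph theory and ensemble control.

\medskip\noindent
{\bf Notations.} The space $\Cz(\Sigma,\R^n)$ of continuous functions, called \emph{profiles}, carries the supremum norm. We use the Weierstrass theorem in the following form~\cite[Theorems~7.26 and~7.32]{rudin}: \emph{every continuous real function on a compact subset of $\R$ is a uniform limit of real polynomials.}

\subsection{Notions from Graph Theory}
All graphs, paths and cycles are directed, and $vw$ denotes an edge from $v$ to $w$. A self-arc counts as a cycle of length one. A \emph{Hamiltonian decomposition} of a digraph is a family of node-disjoint cycles that covers all its nodes.

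The next terms are needed only for minimal patterns. The \emph{strong components} of a digraph are its maximal strongly connected induced subgraphs. Its \emph{skeleton} has these components as nodes, with an edge from one to another whenever the digraph has such an edge. An \emph{arborescence} is an acyclic digraph in which one node, the root, has no in-neighbor and every other node has exactly one.

\subsection{Controllability of Linear Ensemble Systems}

\begin{definition}
The pair $(A,B)$ is \textbf{uniformly controllable} if, for all profiles $x_0,\hat x$ and all $\epsilon>0$, there are $T>0$ and an integrable $u:[0,T]\to\R^m$ such that the solution of~\eqref{eq:system} with $x(0,\cdot)=x_0$ satisfies $\|x(T,\cdot)-\hat x\|<\epsilon$.
\end{definition}

Let $\cL(A,B)$ be the closed linear span, in $\Cz(\Sigma,\R^n)$, of the columns of $A^kB$ for $k\ge0$. The following test is due to Triggiani~\cite{triggiani}. We include its proof for completeness.

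\begin{lemma}\label{lem:test}
Uniform controllability of $(A,B)$ is equivalent to $\cL(A,B)=\Cz(\Sigma,\R^n)$.
\end{lemma}

\begin{proof}
The profiles reachable from $x_0$ at time $T$ form the set $e^{TA}x_0+\cR_T$, where $\cR_T$ is the vector space of all integrals $\int_0^Te^{sA}Bu(T-s)\,ds$. It thus suffices to show that $\overline{\cR_T}=\cL(A,B)$ for every $T>0$.

Expanding the exponential gives $\cR_T\subseteq\cL(A,B)$. Conversely, let $b$ be a column of $B$ and let $0\le t<T$. For small $h>0$, the space $\cR_T$ contains $h^{-1}\int_t^{t+h}e^{sA}b\,ds$, so $\overline{\cR_T}$ contains $e^{tA}b$. Hence, for small $h>0$, it contains $h^{-k}(e^{hA}-I)^kb$, which tends uniformly to $A^kb$ as $h\to0$.
\end{proof}

\section{Problem Formulation and Main Results}\label{sec:results}
We now define structural controllability and state the two theorems to be proved.

\subsection{Sparsity Patterns and Structural Controllability}
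A \emph{pattern} is a digraph $G$ with \emph{state-nodes} $\alpha_1,\dots,\alpha_n$ and \emph{control-nodes} $\beta_1,\dots,\beta_m$, in which no edge ends at a control-node. A pair $(A,B)$ is \emph{compliant} with $G$ if $a_{ij}\equiv0$ unless $\alpha_j\alpha_i$ is an edge, and $b_{ij}\equiv0$ unless $\beta_j\alpha_i$ is an edge. We call these entries the \emph{weights} of the corresponding edges.

\begin{definition}
A pattern is \textbf{structurally controllable} over $\Sigma$ if some continuous pair on $\Sigma$ that is compliant with it is uniformly controllable.
\end{definition}

\subsection{The Graphical Condition}
The main theorem of~\cite{chen} is the case $\Sigma=[0,1]$ of the following statement.

\begin{theorem}\label{thm:main}
Let $\Sigma\subset\R$ be infinite and compact. A pattern $G$ is structurally controllable over $\Sigma$ if and only if it satisfies both of the following:
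\begin{itemize}
\item[A1.] Every state-node is the endpoint of a path that starts at a control-node.
\item[A2.] The subgraph induced by the state-nodes has a Hamiltonian decomposition.
\end{itemize}
\end{theorem}

As in~\cite{chen}, the conjunction of A1 and A2 is called \emph{condition-A}.

\subsection{Minimal Patterns}
A structurally controllable pattern is \emph{minimal} if it loses this property whenever one edge is deleted. The minimal patterns turn out to be the ones on which our construction takes place.

\begin{definition}\label{def:forest}
A pattern is a \textbf{cycle forest} if its edges are exactly the following:
\begin{enumerate}
\item the edges of disjoint cycles $C_1,\dots,C_N$ that cover the state-nodes;
\item for each $i$, one \textbf{entry edge}, which ends on $C_i$ and starts at a node $\tau_i$ that is either a control-node or a node of some $C_j$ with $j<i$.
\end{enumerate}
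\end{definition}

\begin{theorem}\label{thm:minimal}
Let $\Sigma\subset\R$ be infinite and compact. The minimal structurally controllable patterns are the cycle forests. In particular, a nonempty weakly connected pattern $G$ is minimal if and only if it satisfies both of the following:
\begin{itemize}
\item[B1.] It has one control-node, its skeleton is an arborescence, and each edge of the skeleton comes from exactly one edge of $G$.
\item[B2.] Each strong component other than the control-node is a cycle.
\end{itemize}
\end{theorem}

The second assertion is the form given in~\cite[Theorem~3.3]{chen}. Here it is a consequence of Theorem~\ref{thm:main} and plays no part in its proof.

\section{Analysis and Proofs}\label{sec:proofs}
The proof of Theorem~\ref{thm:main} has three parts. Section~\ref{ssec:nec} shows that condition-A is necessary. Section~\ref{ssec:poles} builds a constant pair from condition-A and counts its poles. Section~\ref{ssec:suf} turns that pair into a controllable ensemble.

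Both theorems are trivial for $n=0$, so let $n\ge1$. An invertible affine change of the parameter affects neither compliance nor controllability, so we assume throughout this section that $\Sigma\subseteq[1,2]$.

\subsection{Necessity of Condition-A}\label{ssec:nec}
The argument below contains the determinant observation of~\cite{belabbas} and the special case of~\cite[Lemma~1]{hs} that are quoted in~\cite{chen}.

\begin{proposition}\label{prop:nec}
If $G$ violates condition-A, then $\cL(A,B)\ne\Cz(\Sigma,\R^n)$ for every continuous pair $(A,B)$ compliant with $G$.
\end{proposition}

\begin{proof}
Suppose that no path leads from a control-node to $\alpha_i$. The $ij$th entry of $A^kB$ is a sum over walks from $\beta_j$ to $\alpha_i$, and there are none. So the $i$th coordinate of every element of $\cL(A,B)$ is zero.

Suppose that A2 fails. A nonzero term $\prod_ja_{\pi(j)j}(\sigma)$ in the expansion of $\det A(\sigma)$ would give a Hamiltonian decomposition with edges $\alpha_j\alpha_{\pi(j)}$. Hence $\det A\equiv0$. Choose distinct points $\sigma_0,\dots,\sigma_m\in\Sigma$ and nonzero vectors $w_j\in\R^n$ with $w_j^\top A(\sigma_j)=0$. The continuous linear map
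$$
f\mapsto\big(w_0^\top f(\sigma_0),\dots,w_m^\top f(\sigma_m)\big)
$$
sends $\Cz(\Sigma,\R^n)$ onto $\R^{m+1}$, by interpolation. It annihilates the columns of $A^kB$ for $k\ge1$, and $B$ has only $m$ columns. So the image of $\cL(A,B)$ has dimension at most $m$.
\end{proof}

\subsection{Explicit Weights and a Count of Poles}\label{ssec:poles}
We first select the edges that will carry nonzero weights.

\begin{lemma}\label{lem:forest}
If $G$ satisfies condition-A, then it contains a cycle forest with the same nodes.
\end{lemma}

\begin{proof}
We number the cycles provided by A2 one at a time. Suppose that $C_1,\dots,C_{i-1}$ have been chosen and some cycles remain. By A1, there is a path from a control-node to a remaining cycle. Let $C_i$ be the first remaining cycle that this path meets, and let the entry edge be the edge by which it first arrives there.
\end{proof}

Fix such a forest. Give the weight $3^i$ to each edge of $C_i$, the weight $1$ to each entry edge, and the weight $0$ to all other edges of $G$. This defines a constant pair $(A_0,B_0)$ compliant with $G$. Let $b$ be the sum of the columns of $B_0$, let $n_i$ be the length of $C_i$, and put
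$$
\Lambda:=\{3^i\omega \mid 1\le i\le N,\ \omega\in\C,\ \omega^{n_i}=1\}.
$$
This set has exactly $n_1+\dots+n_N=n$ elements.

\begin{lemma}\label{lem:poles}
The eigenvalues of $A_0$ are the $n$ distinct elements of $\Lambda$, and the vectors $b,A_0b,\dots,A_0^{n-1}b$ form a basis of $\R^n$.
\end{lemma}

\begin{proof}
Consider the vector of rational functions $\xi(z):=(zI-A_0)^{-1}b$. Index its entries by the state-nodes, and set $\xi_\beta:=1$ for each control-node $\beta$. Fix $i$ and write $r:=3^i$ and $\ell:=n_i$. List the nodes of $C_i$ in cyclic order as $v_1,\dots,v_\ell$, with entry edge $\tau_iv_1$. At these nodes, the equation $z\xi=A_0\xi+b$ reads
$$
z\,\xi_{v_1}=r\,\xi_{v_\ell}+\xi_{\tau_i},\qquad z\,\xi_{v_k}=r\,\xi_{v_{k-1}}\quad(2\le k\le\ell).
$$
Solving gives
\begin{equation}\label{eq:transfer}
\xi_{v_k}=\frac{r^{k-1}z^{\ell-k}}{z^\ell-r^\ell}\;\xi_{\tau_i}\qquad(1\le k\le\ell).
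\end{equation}
Since $\tau_i$ is a control-node or lies on an earlier cycle, induction on $i$ shows that every $\xi_v$ is a nonzero monomial divided by a polynomial. In particular, $\xi_{\tau_i}$ has no zero in $\C\setminus\{0\}$. By~\eqref{eq:transfer}, every root of $z^\ell-r^\ell$ is then a pole of $\xi_{v_1}$. Thus all $n$ points of $\Lambda$ are poles of $\xi$.

A pole of $\xi$ is an eigenvalue of $A_0$, which proves the first claim. We can therefore write $b=\sum_{\lambda\in\Lambda}b_\lambda$ with $b_\lambda\in\C^n$ and $A_0b_\lambda=\lambda b_\lambda$. Since $\xi(z)=\sum_\lambda b_\lambda/(z-\lambda)$ has a pole at each $\lambda$, no $b_\lambda$ is zero, so the $b_\lambda$ form a basis of $\C^n$. In this basis, the vectors $A_0^kb=\sum_\lambda\lambda^kb_\lambda$, for $0\le k<n$, are the columns of an invertible Vandermonde matrix.
\end{proof}

\subsection{Sufficiency of Condition-A}\label{ssec:suf}
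It remains to let the pair depend on the parameter.

\begin{proposition}\label{prop:suf}
Let $A(\sigma):=\sigma A_0$ for $\sigma\in\Sigma\subseteq[1,2]$. Then $\cL(A,B_0)=\Cz(\Sigma,\R^n)$.
\end{proposition}

\begin{proof}
Let $q:=n!$, a multiple of every $n_i$. By Lemma~\ref{lem:poles}, $A_0$ has a basis of complex eigenvectors. In this basis, which does not depend on $\sigma$, the matrix $A(\sigma)^q$ is diagonal and its diagonal entries are the real numbers $(3^i\sigma)^q$.

The compact sets $K_i:=\{(3^i\sigma)^q\mid\sigma\in\Sigma\}$ are pairwise disjoint, because $2\cdot3^i<3^{i+1}$. So, for any $g\in\Cz(\Sigma,\R)$ and any $k\ge0$, the formula
$$
\varphi\big((3^i\sigma)^q\big):=\sigma^{-k}g(\sigma)
$$
defines a continuous function on $K_1\cup\dots\cup K_N\subset\R$. Choose real polynomials $P_\nu$ that converge uniformly to $\varphi$ on this set. Then $P_\nu(A(\sigma)^q)\to\sigma^{-k}g(\sigma)I$, and hence
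$$
P_\nu\big(A(\sigma)^q\big)\,A(\sigma)^kb\;\longrightarrow\; g(\sigma)\,A_0^kb
$$
uniformly on $\Sigma$. The left side belongs to $\cL(A,B_0)$, so the right side does too. By Lemma~\ref{lem:poles}, every profile has the form $\sum_{k=0}^{n-1}g_k(\sigma)A_0^kb$ with continuous real coefficients $g_k$.
\end{proof}

The proof uses only the vector $b$, so it is enough to feed the same scalar signal to all $m$ inputs. The following example shows the construction on a branching forest.

\begin{example}
Let $C_1$ be the cycle $\alpha_1\alpha_2\alpha_1$, and let $C_2$ and $C_3$ be self-arcs at $\alpha_3$ and $\alpha_4$. Take the entry edges $\beta_1\alpha_1$, $\alpha_1\alpha_3$ and $\alpha_2\alpha_4$. Then
$$
A_0=\begin{bmatrix}0&3&0&0\\3&0&0&0\\1&0&9&0\\0&1&0&27\end{bmatrix},\qquad
b=\begin{bmatrix}1\\0\\0\\0\end{bmatrix},\qquad
\xi(z)=\frac{1}{z^2-9}\begin{bmatrix}z\\3\\z/(z-9)\\3/(z-27)\end{bmatrix}.
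$$
The four poles are $\pm3$, $9$ and $27$, and $(\sigma A_0,b)$ is uniformly controllable over $[1,2]$.
\end{example}

We can now assemble the proofs of the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity follows from Proposition~\ref{prop:nec} and Lemma~\ref{lem:test}. If condition-A holds, then $(\sigma A_0,B_0)$ is compliant with $G$, and it is uniformly controllable by Proposition~\ref{prop:suf} and Lemma~\ref{lem:test}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimal}]
A cycle forest satisfies A2, and it satisfies A1 by induction on the index of the cycles. So it is structurally controllable. By Theorem~\ref{thm:main} and Lemma~\ref{lem:forest}, a minimal pattern contains a cycle forest with the same nodes, and must therefore equal it.

Conversely, consider a cycle forest. Give level $0$ to the control-nodes and level $i$ to the nodes of $C_i$. Entry edges raise the level and all other edges preserve it, so the $C_i$ are the only cycles. Deleting an edge of $C_i$ therefore destroys A2. Deleting the entry edge of $C_i$ destroys A1, since no other edge enters $C_i$ from outside. Thus the forest is minimal.

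The levels also show that the strong components of a cycle forest are the $C_i$ and the individual control-nodes. Exactly one edge enters each $C_i$, so the skeleton is a disjoint union of $m$ arborescences rooted at the control-nodes. If the forest is nonempty and weakly connected, then $m=1$, and B1 and B2 hold. Finally, suppose that a pattern satisfies B1 and B2. Numbering its cycles by nondecreasing distance from the root of the skeleton exhibits it as a cycle forest.
\end{proof}

\section{Conclusions and Outlook}\label{sec:conclusion}
We have derived Chen's characterization from the identity~\eqref{eq:transfer} and the Weierstrass theorem. The controllable pair is explicit: $B$ is a constant matrix of zeros and ones, and $A$ is an integer matrix times an affine function of the parameter. As in~\cite{chen}, the theorem therefore remains true if the pair is required to be smooth or real-analytic. By the proof of Lemma~\ref{lem:test}, the control time can be any $T>0$.

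Our sufficiency argument uses the fact that $\Sigma$ lies in the real line. It does not address the question, raised in~\cite{chen}, of which patterns are structurally controllable over a circle.

\section*{Appendix}
Let $\Sigma$ be a compact interval of positive length, and let $1\le p<\infty$. We keep $A$ continuous, but allow the entries of $B$ and the profiles to lie in $\Lp$. Measuring the error in the $\Lp$-norm defines \emph{$\Lp$-controllability}. The next theorem is proved in the Appendix of~\cite{chen} by induction on $n$ and continuous changes of basis. A single projection suffices instead.

\medskip\noindent
{\bf Theorem A.} \emph{For such $\Sigma$ and $p$, a pattern admits a compliant $\Lp$-controllable pair if and only if it satisfies condition-A.}

\begin{proof}
Let $\cL^p(A,B)$ be the closed span of the columns of $A^kB$, $k\ge0$, in $\Lp(\Sigma,\R^n)$. Multiplication by $A$ is a bounded operator on this space. So the proof of Lemma~\ref{lem:test}, with limits taken in $\Lp$, shows that $\Lp$-controllability is equivalent to $\cL^p(A,B)=\Lp(\Sigma,\R^n)$. Sufficiency of condition-A now follows from Proposition~\ref{prop:suf}, because continuous functions are dense in $\Lp$. Necessity of A1 is proved as in Proposition~\ref{prop:nec}.

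If A2 fails, then $\det A\equiv0$ as before. The orthogonal projection onto $\ker A(\sigma)^\top$ is
$$
Q(\sigma)=\lim_{k\to\infty}\big(I+kA(\sigma)A(\sigma)^\top\big)^{-1}.
$$
Thus $Q$ is measurable, bounded and nowhere zero, and $QA=0$. Multiplication by $Q$ maps $\cL^p(A,B)$ into the span of the $m$ columns of $QB$. On the other hand, take $m+1$ disjoint subintervals of $\Sigma$ of positive length. On each of them, some column of $Q$ is nonzero on a set of positive measure. Multiplying that column by the indicator function of the subinterval gives a nonzero element of $Q\,\Lp(\Sigma,\R^n)$. These $m+1$ elements vanish outside disjoint sets, so they are linearly independent. Hence $\cL^p(A,B)\ne\Lp(\Sigma,\R^n)$.
\end{proof}

\end{document}
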